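# Conjugate Gradient Methods without Line Search for Edge-Preserving Regularization: $C^1$ Potentials and a Data-Independent Linear Rate

Claude

*Autonomous unpublished manuscript*

**Summary.** The second phase of the two-phase method for impulse noise minimizes a sum of potentials of pixel differences. Cai, Chan and Morini proved that five classical conjugate gradient methods find the minimizer without line search if the potential has a positive continuous second derivative. They asked about $C^1$ potentials, such as $|t|^{1+\epsilon}$, and about preconditioning. We give a new step length formula, based on the inverse of the derivative of the potential, with which all five methods reach the minimum for every even, convex, coercive $C^1$ potential. We then add a spanning tree preconditioner of cost $O(c\log c)$, where $c$ is the number of noise pixels. For a class of potentials containing $|t|^p$ for all $p>1$, it yields global linear convergence at a rate independent of the gray levels and of the initial guess. The rate holds for all five methods with periodic restarts, for Hestenes–Stiefel with a safeguard, and for Polak–Ribière and Conjugate Descent without restarts.

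## 1 Introduction

Impulse noise destroys some pixels of an image and leaves the others intact. The two-phase method of Chan, Ho and Nikolova [6] first locates the damaged pixels with a median-type filter. It then fills them in by minimizing a functional built from an edge-preserving potential $\varphi$.

Cai, Chan and Morini [5] carried out the second phase by nonlinear conjugate gradient (CG) methods, replacing the line search by the step length formula of Sun and Zhang [18]. Their main theorem gives global convergence of five classical methods when $\varphi$ is even and $C^2$, with $\varphi''>0$. It gives no rate. It also excludes the potentials $|t|^p$ with $1<p<2$, which they single out for the quality of the restored images. They list both the extension to $C^1$ potentials and preconditioning as open directions.

Later analyses of these methods also use more regularity than $|t|^p$ has. Cai, Chan and Di Fiore [4] derive convergence from Lipschitz and convexity properties that the functional inherits from $\varphi$. Labat and Idier [17] treat closed-form steps based on quadratic majorants, which $|t|^p$ lacks at the origin when $p<2$. The rates of Das Gupta et al. [10] assume a Lipschitz gradient, strong convexity and exact line search.

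The singularity affects other simple iterations too. Gan, Peres and Zuo [12] show that, on general graphs and for $1<p<2$, one-variable relaxation needs order $\epsilon^{-(2-p)/(p-1)}$ updates in the worst case to reach accuracy $\epsilon$. The reweighted least squares scheme of [11] converges linearly for a fixed regularization of the problem, and algebraically as the regularization is removed. A cost logarithmic in $1/\epsilon$ is known for algorithms of a different kind: iterative refinement with linear system solvers [1], interior point methods for convex flows [7], and the randomized cut and cycle updates of Henzinger, Jin, Peng and Williamson [15].

In this paper we prove two results.

1. With a new closed-form step length, the five unmodified CG methods reach the minimum for every even, convex, coercive $C^1$ potential (Theorem 1). No modulus of continuity is imposed on $\varphi'$. Some change of the step is necessary, since the Sun–Zhang step fails for $|t|^p$, $1<p<2$, even with one noise pixel.
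2. With a minimum spanning tree preconditioner, the convergence is linear from the first iteration for a class of potentials that includes every $|t|^p$, $p>1$ (Theorem 2). The Polak–Ribière method, which performed best in [5], and the Conjugate Descent method need no restart. Hestenes–Stiefel needs only a safeguard, and all five methods are covered if restarted periodically. The potential is not smoothed. The rate is uniform over all gray levels and initial guesses, even when neighboring pixels of the minimizer coincide.

To our knowledge, the second result is the first of its kind for CG methods with $1<p<2$. The closest earlier construction is [15], which also rebuilds a spanning tree at each iterate, but minimizes exactly along one random cut or cycle. The algorithms in [1, 7, 15] have better bounds in terms of the problem size, and we claim no improvement in that respect.

Section 2 recalls the functional and the result of [5]. Section 3 describes the method and Section 4 proves its convergence. Section 5 applies the results to specific potentials, and Section 6 concludes.

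## 2 Review of the Two-Phase Method

### The Functional

Let $\mathbf y$ be the observed image on a rectangular grid $\mathcal A$, with values in $[s_{\min},s_{\max}]$. The first phase returns a nonempty set $\mathcal N\subsetneq\mathcal A$ of $c$ noise pixels. We call the other pixels clean. Let $\mathcal E$ be the set of edges between horizontal or vertical neighbors that have at least one end in $\mathcal N$. Then $m=|\mathcal E|\le4c$.

Orient each edge arbitrarily. Given $\mathbf u\in\mathbb R^c$, assign the values $\mathbf u$ to the noise pixels and the values $\mathbf y$ to the clean ones. Let $r_e(\mathbf u)$ be the difference across the edge $e$. Thus $\mathbf r(\mathbf u)=B\mathbf u+\mathbf b$, where $B$ is the $m$-by-$c$ incidence matrix and $\mathbf b$ depends on $\mathbf y$. Up to a factor 2, the functional of [5] is

$$
\mathcal F(\mathbf u)=\sum_{e\in\mathcal E}\varphi(r_e(\mathbf u)),\qquad \nabla\mathcal F(\mathbf u)=B^T\varphi'(\mathbf r(\mathbf u)),\tag{1}
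$$

where $\varphi'$ acts componentwise.

### The Sun–Zhang Step

Write $\mathbf g_k=\nabla\mathcal F(\mathbf u_k)$. In [5] the step length along a CG direction $\mathbf d_k$ is

$$
\alpha_k=-\delta'\,\frac{\mathbf g_k^T\mathbf d_k}{\mathbf d_k^TQ_k\mathbf d_k},\tag{2}
$$

where $\delta'>0$ is small and the matrices $Q_k$ are uniformly bounded and uniformly positive definite. Theorem 4 of [5] states that $\mathbf u_k$ converges to the minimizer, for each of the five unpreconditioned formulas in (4) below, if $\varphi$ is even and $C^2$ with $\varphi''>0$.

This statement is false for $\varphi(t)=|t|^p$, $1<p<2$. Take one noise pixel whose four neighbors equal $0$, and any prescribed sequence $Q_k$ as above. As long as (2) is defined,

$$
u_{k+1}=u_k\left(1-4p\delta'Q_k^{-1}|u_k|^{p-2}\right).
$$

Hence $|u_{k+1}|>|u_k|$ whenever $|u_k|$ is positive and below a fixed threshold. Convergence therefore requires an iterate to be exactly $0$. Each of the maps above is finite-to-one, so this happens for at most countably many $u_0$.

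## 3 Our Method

The following hypothesis is in force throughout.

**Assumption 1.** The potential $\varphi$ is even, convex and continuously differentiable, and $\varphi(t)\to\infty$ as $|t|\to\infty$.

For $\sigma$ in the range of $\varphi'$, let $\psi(\sigma)$ be any solution $t$ of $\varphi'(t)=\sigma$. The function $\psi$ is elementary for $|t|^p$, $\sqrt{t^2+\alpha}$, $\log\cosh(\alpha t)$ and Huber's function.

### The Minimization Algorithm

Given symmetric positive definite preconditioners $P_k$, put

$$
\mathbf v_k=-P_k^{-1}\mathbf g_k,\qquad G_k=-\mathbf g_k^T\mathbf v_k,\qquad \mathbf q_k=\mathbf g_{k+1}-\mathbf g_k .
$$

Starting from any $\mathbf u_0$ and $\mathbf d_0=\mathbf v_0$, the iteration is

$$
\mathbf u_{k+1}=\mathbf u_k+\alpha_k\mathbf d_k,\qquad \mathbf d_{k+1}=\mathbf v_{k+1}+\beta_{k+1}\mathbf d_k.\tag{3}
$$

The Fletcher–Reeves, Polak–Ribière, Hestenes–Stiefel, Conjugate Descent and Dai–Yuan choices are

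$$
\begin{gathered}
\beta_{k+1}^{FR}=\frac{G_{k+1}}{G_k},\qquad
\beta_{k+1}^{PR}=\frac{-\mathbf v_{k+1}^T\mathbf q_k}{G_k},\qquad
\beta_{k+1}^{HS}=\frac{-\mathbf v_{k+1}^T\mathbf q_k}{\mathbf d_k^T\mathbf q_k},\\
\beta_{k+1}^{CD}=\frac{G_{k+1}}{-\mathbf g_k^T\mathbf d_k},\qquad
\beta_{k+1}^{DY}=\frac{G_{k+1}}{\mathbf d_k^T\mathbf q_k}.
\end{gathered}\tag{4}
$$

For $P_k=I$ these are the formulas used in [5]. A *restart* replaces $\beta_{k+1}$ by $0$.

We write $\gamma_k=|\mathbf g_k^T\mathbf d_k|$ and $\mathbf s_k=\mathbf u_{k+1}-\mathbf u_k$. If $\mathbf g_k=0$, the method stops at a minimizer. If $\mathbf g_k\ne0$ but $\gamma_k=0$, we set $\alpha_k=\beta_{k+1}=0$. This agrees with the PR formula, and by Lemma 3 it never occurs for FR, CD or DY.

### The Step Length

Fix $\delta\in(0,1)$ and suppose that $\gamma_k>0$. Put

$$
\mathbf r=\mathbf r(\mathbf u_k),\qquad \varsigma=-\operatorname{sgn}(\mathbf g_k^T\mathbf d_k),\qquad \mathbf z=\varsigma B\mathbf d_k,\qquad \pi_e=\frac1{2m}+\frac{z_e^2}{2\|\mathbf z\|^2}.
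$$

Here $\mathbf z\neq0$ by (1), and $\sum_e\pi_e=1$. We allow the edge $e$ to change the directional derivative by at most $\delta\pi_e\gamma_k$, and move until the first edge reaches its limit:

$$
a_e=\frac{\psi\big(\varphi'(r_e)+\delta\pi_e\gamma_k/z_e\big)-r_e}{z_e},\qquad \alpha_k=\varsigma\min_{e\in\mathcal E}a_e.\tag{5}
$$

We set $a_e=\infty$ if $z_e=0$ or if the argument of $\psi$ is outside the range of $\varphi'$. Formula (5) resembles the ratio test of the simplex method. It needs one evaluation of $\psi$ per edge and no trial points.

The step is not much shorter than (2) in the smooth case. If $\varphi'$ is $\mu$-Lipschitz, then $a_e\ge\delta\pi_e\gamma_k/(\mu z_e^2)$. Since $\|B\|^2\le8$, we get $|\alpha_k|\ge\delta\gamma_k/(16\mu\|\mathbf d_k\|^2)$. This is half of the step (2) with $Q_k=I$ and $\delta'=\delta/(8\mu)$, the type of choice made in the simulations of [5].

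### The Preconditioner

For the linear rate we need to rank the edges by the stiffness of $\varphi$.

**Assumption 2.** The derivative $\varphi'$ is an increasing bijection of $\mathbb R$. There are $K\ge1$, $\nu\in(0,1]$ and a function $\zeta:\mathbb R\to\mathbb R$ such that

$$
|\varphi'(t'+h')-\varphi'(t')|\le K\left|\frac{h'}{h}\right|^{\nu}|\varphi'(t+h)-\varphi'(t)|\tag{6}
$$

whenever $\zeta(t')\ge\zeta(t)$, $|h'|\le|h|$ and $h\ne0$.

Section 5 shows that $|t|^p$, $1<p\le2$, satisfies this with $\zeta(t)=|t|$ and $\nu=p-1$.

Merge all clean pixels into one root vertex. This gives a connected multigraph with $c+1$ vertices and edge set $\mathcal E$. At a point $\mathbf u$ with differences $\mathbf r$ and gradient $\mathbf g$, let $T$ be a minimum spanning tree for the edge weights $\zeta(r_e)$. The rows of $B$ indexed by $T$ form an invertible matrix $B_T$. Define

$$
\mathbf f=B_T^{-T}\mathbf g,\qquad \hat z_e=\psi\big(\varphi'(r_e)-f_e\big)-r_e\quad(e\in T),\qquad \mathbf v=B_T^{-1}\hat{\mathbf z}.\tag{7}
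$$

The numbers $f_e$ and $\hat z_e$ have opposite signs or both vanish. Hence $\mathbf v=-P^{-1}\mathbf g$ with $P=B_T^TWB_T$, where $W$ is the positive diagonal matrix with entries $-f_e/\hat z_e$ (or $1$ if $f_e=0$). We call $P$ the *tree preconditioner*.

Up to sign, $f_e$ is the sum of $\mathbf g$ over the pixels that $e$ separates from the root in $T$. The vector $\mathbf v$ is found by summing $\pm\hat z_e$ outward from the root. With Kruskal's algorithm for $T$, an iteration takes $O(c\log c)$ operations, counting an evaluation of $\varphi'$, $\psi$ or $\zeta$ as one operation.

Spanning tree preconditioners for linear systems are due to Vaidya; see [3]. Completing a primal–dual pair along a tree, as we do in Lemma 4, is a device used in [15, 16].

## 4 Convergence of the Method

We begin with the functional and the step. We then treat the unpreconditioned methods, and finally the preconditioned ones. In the proofs we assume that the method does not stop.

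**Lemma 1.** *The functional $\mathcal F$ is convex and has compact level sets. It has a minimizer in $[s_{\min},s_{\max}]^c$. If $\varphi$ is strictly convex, this is its only minimizer.*

*Proof.* Every noise pixel is joined to a clean pixel by at most $c$ edges of $\mathcal E$. Therefore

$$
\|\mathbf d\|_\infty\le c\,\|B\mathbf d\|_\infty\qquad(\mathbf d\in\mathbb R^c).\tag{8}
$$

So $\mathcal F$ inherits coercivity and (strict) convexity from $\varphi$. Truncating the entries of $\mathbf u$ to $[s_{\min},s_{\max}]$ increases no $|r_e|$, and hence does not increase $\mathcal F$. □

From now on $\mathbf u^*$ is a minimizer, and

$$
\Delta(\mathbf u)=\mathcal F(\mathbf u)-\mathcal F(\mathbf u^*),\qquad \Delta_k=\Delta(\mathbf u_k),\qquad \kappa=\frac{\delta}{2m}.
$$

**Lemma 2.** *The step (5) is finite. There is $\rho_k\in[1-\delta,1-\kappa]$ with $\mathbf g_{k+1}^T\mathbf d_k=\rho_k\,\mathbf g_k^T\mathbf d_k$. Moreover,*

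$$
|\mathbf q_k^T\mathbf d_k|\ge\kappa\gamma_k,\qquad 0\le\mathbf s_k^T\mathbf q_k\le|\alpha_k|\gamma_k\le\frac{\Delta_k-\Delta_{k+1}}{1-\delta}.\tag{9}
$$

*Proof.* The case $\gamma_k=0$ is trivial, so let $\gamma_k>0$. The functions

$$
h_e(a)=z_e\big[\varphi'(r_e+az_e)-\varphi'(r_e)\big]
$$

are continuous and nondecreasing, they vanish at $0$, and

$$
\frac{d}{da}\mathcal F(\mathbf u_k+a\varsigma\mathbf d_k)=-\gamma_k+\sum_eh_e(a).
$$

If $a_e$ is finite, then $h_e(a_e)=\delta\pi_e\gamma_k$, so $a_e>0$. If $a_e=\infty$, then $h_e<\delta\pi_e\gamma_k$ everywhere by the intermediate value theorem. Hence the derivative above is at most $-(1-\delta)\gamma_k$ for $0\le a\le\min_ea_e$. Since $\mathcal F$ is bounded below, the minimum is finite. Integration gives the last inequality in (9).

An edge attaining the minimum has $h_e(|\alpha_k|)=\delta\pi_e\gamma_k\ge\kappa\gamma_k$. Thus $\kappa\gamma_k\le\sum_eh_e(|\alpha_k|)\le\delta\gamma_k$, which is the claim about $\rho_k$. The rest follows from $|\mathbf q_k^T\mathbf d_k|=(1-\rho_k)\gamma_k$ and $\mathbf s_k^T\mathbf q_k=(1-\rho_k)|\alpha_k|\gamma_k$. □

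In particular, $\Delta_k$ is nonincreasing, and the denominators in (4) are nonzero when $\gamma_k>0$. The next identities are of a classical type; compare [2, 9].

**Lemma 3.** *Consider FR, CD or DY without restarts. Then $\mathbf g_k^T\mathbf d_k<0$ for all $k$. Put $\mathbf w_k=\mathbf d_k/G_k$ for FR, and $\mathbf w_k=\mathbf d_k/\gamma_k$ for CD and DY. Then $1\le|\mathbf g_k^T\mathbf w_k|\le1/\kappa$, and*

$$
\mathbf w_{k+1}=\begin{cases}
\mathbf w_k+\omega_k\mathbf v_{k+1}/G_{k+1}\ \text{ with }\omega_k\in[\kappa,1],&\text{for FR and DY},\\[2pt]
(\mathbf w_k+\mathbf v_{k+1}/G_{k+1})/(1+\rho_k),&\text{for CD}.
\end{cases}\tag{10}
$$

*Proof.* We have $\mathbf g_0^T\mathbf d_0=-G_0$. If $\mathbf g_k^T\mathbf d_k<0$, then Lemma 2 gives $\beta_{k+1}>0$ and

$$
-\mathbf g_{k+1}^T\mathbf d_{k+1}=G_{k+1}+\beta_{k+1}\rho_k\gamma_k>0.
$$

For FR this reads $\gamma_{k+1}/G_{k+1}=1+\rho_k\gamma_k/G_k$. So $1\le\gamma_k/G_k\le1/\kappa$ by induction, and (10) holds with $\omega_k=1$. For DY it gives $\gamma_{k+1}=G_{k+1}/(1-\rho_k)$ and $\beta_{k+1}=\gamma_{k+1}/\gamma_k$, so (10) holds with $\omega_k=1-\rho_k$. For CD it gives $\gamma_{k+1}=(1+\rho_k)G_{k+1}$, and (10) follows. □

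**Theorem 1.** *Let Assumption 1 hold, let $P_k=I$, and let $\alpha_k$ be given by (5). For every $\mathbf u_0$ and each of the five formulas (4), used without restarts, $\mathcal F(\mathbf u_k)\to\min\mathcal F$. The iterates are bounded and all their limit points are minimizers. If $\varphi$ is strictly convex, then $\mathbf u_k\to\mathbf u^*$.*

*Proof.* The iterates lie in the compact set $\mathcal L=\{\mathcal F\le\mathcal F(\mathbf u_0)\}$, on which $\nabla\mathcal F$ is uniformly continuous. By convexity, $\Delta_k\le\|\mathbf g_k\|\operatorname{diam}\mathcal L$. Since $\Delta_k$ is monotone, all the claims follow from $\liminf\|\mathbf g_k\|=0$. Suppose instead that $0<\epsilon\le\|\mathbf g_k\|\le\Gamma$ for all $k$.

Put $\chi_k=\gamma_k/\|\mathbf d_k\|$, with $\chi_k=0$ if $\mathbf d_k=0$. By (9),

$$
\sum_k\chi_k\|\mathbf s_k\|<\infty,\qquad \|\mathbf q_k\|\ge\kappa\chi_k,\qquad \mathbf s_k^T\mathbf q_k\to0.\tag{11}
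$$

Let $(\mathbf u,\mathbf u')$ be a limit point of $(\mathbf u_k,\mathbf u_{k+1})$. Then $(\mathbf u'-\mathbf u)^T(\nabla\mathcal F(\mathbf u')-\nabla\mathcal F(\mathbf u))=0$. This expression is the sum of the nonnegative terms $(r_e'-r_e)(\varphi'(r_e')-\varphi'(r_e))$, where $\mathbf r=\mathbf r(\mathbf u)$ and $\mathbf r'=\mathbf r(\mathbf u')$. Hence $\varphi'(r_e')=\varphi'(r_e)$ for all $e$, and the two gradients agree. By compactness and (11),

$$
\mathbf q_k\to0,\qquad \chi_k\to0.\tag{12}
$$

*PR and HS.* For PR, $|\beta_{k+1}|\le\Gamma\|\mathbf q_k\|/\epsilon^2\to0$. For HS, (9) gives $|\beta_{k+1}|\gamma_k\le\Gamma\|\mathbf q_k\|/\kappa\to0$. Hence

$$
\gamma_{k+1}\ge\epsilon^2-|\beta_{k+1}|\gamma_k\ge\epsilon^2/2
$$

for large $k$, and again $\beta_k\to0$. In both cases (3) shows that $\mathbf d_k$ is bounded, and then that $\mathbf d_k+\mathbf g_k\to0$. Thus $\liminf\chi_k\ge\epsilon$, contrary to (12).

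*CD.* By (10), $\|\mathbf w_{k+1}\|\le(\|\mathbf w_k\|+1/\epsilon)/(2-\delta)$. So $\|\mathbf w_k\|=1/\chi_k$ is bounded, contrary to (12).

*FR and DY.* Squaring (10) and using $|\mathbf g_{k+1}^T\mathbf w_k|\le1/\kappa$, we get

$$
\|\mathbf w_{k+1}\|^2\le\|\mathbf w_k\|^2+(1+2/\kappa)/\epsilon^2.
$$

So there is $A>0$ such that $\|\mathbf w_k\|\le A\sqrt k$ and $\chi_k\ge1/(A\sqrt k)$ for $k\ge1$. Choose $\xi>0$ so that gradients at points of $\mathcal L$ within distance $\xi$ differ by at most $\epsilon/2$. Fix an integer $L>2A\Gamma^2/(\kappa\epsilon)$ and put $k_j=L^2j^2$. We claim that

$$
\sum_{k_j\le k<k_{j+1}}\|\mathbf s_k\|>\xi\qquad(j\ge1).
$$

If this fails for some $j$, the unit vector $\mathbf n=\mathbf g_{k_j}/\|\mathbf g_{k_j}\|$ satisfies $\mathbf n^T\mathbf g_k\ge\epsilon/2$ for $k_j\le k\le k_{j+1}$. Summing (10) then gives

$$
L^2(2j+1)\frac{\kappa\epsilon}{2\Gamma^2}\le\mathbf n^T(\mathbf w_{k_j}-\mathbf w_{k_{j+1}})\le AL(2j+1),
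$$

which contradicts the choice of $L$. By the claim, $\sum_k\chi_k\|\mathbf s_k\|\ge\sum_{j\ge1}\xi/(AL(j+1))=\infty$. This contradicts (11). □

We turn to the tree preconditioner. Assumption 2 holds for the rest of this section. Put

$$
a_0=\frac1{2c}\left(\frac{\kappa}{2K}\right)^{1/\nu},\qquad \theta=\frac{\nu}{1+\nu}.
$$

**Lemma 4.** *Let $\mathbf u\ne\mathbf u^*$, let $\mathbf v$ be given by (7), and put $G=-\mathbf g^T\mathbf v$. Then the step (5) from $\mathbf u$ along $\mathbf v$ is at least $a_0$, and*

$$
(1-\delta)a_0\,G\le\Delta(\mathbf u)\le G.\tag{13}
$$

*Proof.* By (7), $G=-\mathbf f^T\hat{\mathbf z}=\sum_{e\in T}|f_e||\hat z_e|$. Let $\hat r_e=r_e+\hat z_e$ on $T$ and $\hat r_e=r_e$ elsewhere. Put $\boldsymbol\sigma=\varphi'(\mathbf r)$, $\hat{\boldsymbol\sigma}=\varphi'(\hat{\mathbf r})$ and $\mathbf r^*=\mathbf r(\mathbf u^*)$. Then $B^T\hat{\boldsymbol\sigma}=\mathbf g-B_T^T\mathbf f=0$, so $\hat{\boldsymbol\sigma}^T(\mathbf r^*-\mathbf r)=0$. Using convexity twice,

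$$
\mathcal F(\mathbf u^*)\ge\sum_e\varphi(\hat r_e)+\hat{\boldsymbol\sigma}^T(\mathbf r-\hat{\mathbf r})\ge\mathcal F(\mathbf u)+(\boldsymbol\sigma-\hat{\boldsymbol\sigma})^T(\hat{\mathbf r}-\mathbf r)=\mathcal F(\mathbf u)-G.
$$

This is the upper bound in (13).

Let $\mathbf z=B\mathbf v$, let $a>0$ be the step, and let $e$ attain the minimum in (5). If $a>1/(2c)$, then $a\ge a_0$. So assume $a\le1/(2c)$. Let $\Pi$ be the path in $T$ between the ends of $e$. It has at most $c$ edges, and $z_e$ is a signed sum of the $\hat z_i$, $i\in\Pi$. Therefore the set $\Pi'=\{i\in\Pi:|\hat z_i|\ge|z_e|/(2c)\}$ satisfies

$$
|z_e|\le2\sum_{i\in\Pi'}|\hat z_i|.
$$

Every $i\in\Pi$ has $\zeta(r_i)\le\zeta(r_e)$, since otherwise exchanging $i$ for $e$ would give a lighter tree. For $i\in\Pi'$ we also have $|az_e|\le2ca|\hat z_i|\le|\hat z_i|$. So (6) gives

$$
|\varphi'(r_e+az_e)-\varphi'(r_e)|\le K(2ca)^\nu|f_i|\qquad(i\in\Pi').
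$$

With $h_e$ as in Lemma 2, it follows that

$$
\kappa G\le h_e(a)\le2K(2ca)^\nu\sum_{i\in\Pi'}|\hat z_i||f_i|\le2K(2ca)^\nu G.
$$

Thus $a\ge a_0$. By (9), the step lowers $\mathcal F$ by at least $(1-\delta)a_0G$. This gives the lower bound in (13). □

By (13), the computed number $G_k$ is a two-sided error estimate, so it provides a rigorous stopping test.

Without restarts, $\mathbf d_k$ combines directions that come from different trees. We compare them in norms that depend only on the current error. Let

$$
\Phi_e(t)=\varphi(t)-\varphi(r_e^*)-\varphi'(r_e^*)(t-r_e^*).
$$

For $\lambda>0$, the set $I_e(\lambda)=\{t:\Phi_e(t)\le\lambda\}$ is a compact interval with $r_e^*$ in its interior. Let $\ell_e(\lambda)$ be its length, and define the norm

$$
\|\mathbf d\|_{[\lambda]}=\max_e\frac{|(B\mathbf d)_e|}{\ell_e(\lambda)}.
$$

Since $\nabla\mathcal F(\mathbf u^*)=0$, we have $\Delta(\mathbf u)=\sum_e\Phi_e(r_e(\mathbf u))$. Consequently

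$$
\Delta(\mathbf u)\le\lambda\quad\Longrightarrow\quad r_e(\mathbf u)\in I_e(\lambda)\ \text{ for all }e.\tag{14}
$$

For $0<\lambda'\le\lambda$, convexity of $\Phi_e$ gives $(\lambda'/\lambda)\ell_e(\lambda)\le\ell_e(\lambda')\le\ell_e(\lambda)$. Hence

$$
\|\mathbf d\|_{[\lambda]}\le\|\mathbf d\|_{[\lambda']}\le\frac{\lambda}{\lambda'}\|\mathbf d\|_{[\lambda]}.\tag{15}
$$

The next lemma shows that in these norms $\mathcal F$ has the same smoothness at every scale. Its first step is a one-dimensional estimate for sections of a convex function under a doubling condition, in the spirit of [14].

**Lemma 5.** *Let $\Delta(\mathbf u),\Delta(\mathbf u')\le\lambda$. Put $\mathbf s=\mathbf u'-\mathbf u$ and $\mathbf q=\nabla\mathcal F(\mathbf u')-\nabla\mathcal F(\mathbf u)$. Then, for all $\mathbf d$,*

$$
|\nabla\mathcal F(\mathbf u)^T\mathbf d|\le16K^2m\lambda\|\mathbf d\|_{[\lambda]},\qquad
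|\mathbf q^T\mathbf d|\le32K^3m\lambda\left(\frac{\mathbf s^T\mathbf q}{\lambda}\right)^{\theta}\|\mathbf d\|_{[\lambda]}.
$$

*Proof.* Fix $e$ and write $I$, $\ell$, $r^*$ for $I_e(\lambda)$, $\ell_e(\lambda)$, $r_e^*$. Let $\Omega$ be the increment of $\varphi'$ over $I$. Let $r^*+2h$ be an endpoint of $I$ farthest from $r^*$, so that $|h|\ge\ell/4$. Put $J=|\varphi'(r^*+h)-\varphi'(r^*)|$. Since $\varphi'$ is increasing, $\lambda=\Phi_e(r^*+2h)\ge|h|J$.

By (6) with $t'=t$ and $h'=-h$, the increments of $\varphi'$ over adjacent intervals of equal length differ by a factor of at most $K$. The interval $[r^*-2|h|,r^*+2|h|]$ contains $I$ and consists of four intervals of length $|h|$. So $\Omega\le(1+2K+K^2)J\le4K^2J$, and

$$
\ell\,\Omega\le16K^2\lambda.\tag{16}
$$

Now $\nabla\mathcal F(\mathbf u)^T\mathbf d=\sum_e[\varphi'(r_e(\mathbf u))-\varphi'(r_e^*)](B\mathbf d)_e$. Together with (14) and (16), this gives the first inequality.

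For the second, let $t=r_e(\mathbf u)$ and $t'=r_e(\mathbf u')$, which both lie in $I$. Put

$$
X=|t'-t|/\ell,\qquad Y=\ell\,|\varphi'(t')-\varphi'(t)|/\lambda.
$$

The distance from $t$ to the farther endpoint of $I$ is at least $\max\{\ell/2,|t'-t|\}$. So (6), with both base points equal to $t$, gives $|\varphi'(t')-\varphi'(t)|\le K(2X)^\nu\Omega$. By (16), $Y\le32K^3X^\nu$.

Also, $\lambda XY$ is one of the nonnegative edge terms whose sum is $\mathbf s^T\mathbf q$. Therefore

$$
Y^{1+\nu}\le32K^3(XY)^\nu\le32K^3(\mathbf s^T\mathbf q/\lambda)^\nu,
$$

and so $Y\le32K^3(\mathbf s^T\mathbf q/\lambda)^\theta$. The edge $e$ contributes at most $\lambda Y\|\mathbf d\|_{[\lambda]}$ to $|\mathbf q^T\mathbf d|$. Summing over $e$ completes the proof. □

We can now prove the main result.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Run (3) with the step (5) and the tree preconditioner (7), recomputed at each iterate. Choose $\beta_k$ in one of the following ways:*

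*(a) by any of the five formulas (4), with a restart whenever $k$ is a multiple of a fixed integer $n_0\ge1$;*

*(b) by the CD formula, without restarts;*

*(c) by the PR formula, without restarts;*

*(d) by the HS formula, except that $\beta_{k+1}=0$ when $\gamma_k<G_k/2$.*

*Then there is $\tau>0$ such that, for every observed image and every $\mathbf u_0$,*

$$
\mathcal F(\mathbf u_k)-\min\mathcal F\le e^{-\tau k}\big(\mathcal F(\mathbf u_0)-\min\mathcal F\big)\qquad(k\ge0),\tag{17}
$$

*and $\mathbf u_k\to\mathbf u^*$ R-linearly. In case (a) one can take*

$$
\tau=\frac{1-\delta}{2cn_0}\left(\frac{\delta}{16Kc}\right)^{1/\nu}.
$$

*In cases (b)–(d), $1/\tau$ is bounded by a polynomial in $c$ that depends only on $K$, $\nu$ and $\delta$.*

*Proof.* *Case (a).* If $\mathbf d_k=\mathbf v_k$, then Lemmas 2 and 4 give $\Delta_{k+1}\le(1-(1-\delta)a_0)\Delta_k$. At least $k/n_0$ of the first $k$ steps are of this kind, and no step increases $\Delta$. Since $m\le4c$, (17) follows.

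For the other cases, write

$$
\|\cdot\|_k=\|\cdot\|_{[\Delta_k]},\qquad \eta_k=1-\frac{\Delta_{k+1}}{\Delta_k}\in[0,1),\qquad C_1=\frac{32K^3m}{1-\delta}.
$$

Lemma 5, (9) and (15) give, for all $\mathbf d$,

$$
|\mathbf g_k^T\mathbf d|\le C_1\Delta_k\|\mathbf d\|_k,\qquad |\mathbf q_k^T\mathbf d|\le C_1\eta_k^\theta\Delta_k\|\mathbf d\|_k,\tag{18}
$$

$$
\|\mathbf d\|_k\le\|\mathbf d\|_{k+1}\le\frac{\|\mathbf d\|_k}{1-\eta_k}.\tag{19}
$$

Taking $\mathbf d=\mathbf d_k$ in (18) and using (9), we obtain

$$
\kappa\gamma_k\le C_1\eta_k^\theta\Delta_k\|\mathbf d_k\|_k.\tag{20}
$$

By Lemmas 2 and 4, there is $a\ge a_0$ with $\Delta(\mathbf u_k+a\mathbf v_k)\le\Delta_k$. Then (14) gives $a|(B\mathbf v_k)_e|\le\ell_e(\Delta_k)$ for all $e$. Together with (13), this shows

$$
\|\mathbf v_k\|_k\le1/a_0,\qquad G_k\ge\Delta_k.\tag{21}
$$

*Case (b).* Let $x_k=\Delta_k\|\mathbf d_k\|_k/\gamma_k$. By (10), (19) and (21),

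$$
x_0\le\frac1{a_0},\qquad x_{k+1}\le\frac{x_k+1/a_0}{2-\delta}.
$$

By induction, $x_k\le1/((1-\delta)a_0)$. Now (20) gives $\eta_k\ge\tau:=(\kappa(1-\delta)a_0/C_1)^{1/\theta}$ for every $k$, which proves (17).

*Cases (c) and (d).* In both cases $|\beta_{k+1}|\le(2/\kappa)|\mathbf v_{k+1}^T\mathbf q_k|/G_k$. For (d) this follows from (9) and the safeguard. Hence (18), (19) and (21) give

$$
|\beta_{k+1}|\le C_2\eta_k^\theta,\qquad C_2=\frac{2C_1}{\kappa a_0}.
$$

So a step that makes little progress is followed by a small $\beta$. This is a scale-free counterpart of Property (∗) of Gilbert and Nocedal [13]. To use it, put

$$
Z_k=\max\{1,\ 4C_1\|\mathbf d_k-\mathbf v_k\|_k\},\qquad C_3=\frac{5C_1C_2}{a_0},\qquad \bar\eta=(4C_3)^{-1/\theta}\le\frac12.
$$

We have $Z_0=1$ and $4C_1\|\mathbf d_k\|_k\le Z_k+4C_1/a_0\le5C_1Z_k/a_0$. Since $\mathbf d_{k+1}-\mathbf v_{k+1}=\beta_{k+1}\mathbf d_k$, (19) yields

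$$
Z_{k+1}\le\max\left\{1,\ \frac{C_3\eta_k^\theta}{1-\eta_k}Z_k\right\}.\tag{22}
$$

In particular, every step satisfies $\Delta_{k+1}Z_{k+1}\le C_3\Delta_kZ_k$.

Call step $k$ *fast* if $\eta_k\ge\bar\eta$, and *slow* otherwise. Suppose that $Z_k\le2$, so that $\|\mathbf d_k-\mathbf v_k\|_k\le1/(2C_1)$. By (18) and (21),

$$
\gamma_k\ge G_k-\Delta_k/2\ge\Delta_k/2,\qquad \|\mathbf d_k\|_k\le2/a_0.
$$

Then (20) gives $\eta_k^\theta\ge\kappa a_0/(4C_1)=1/(2C_2)\ge\bar\eta^{\,\theta}$, and the step is fast. A slow step therefore has $Z_k>2$. It also has $C_3\eta_k^\theta/(1-\eta_k)\le1/2$, so (22) gives $\Delta_{k+1}Z_{k+1}\le\frac12\Delta_kZ_k$.

If $n$ of the first $k$ steps are fast, we conclude that

$$
\Delta_k\le\Delta_kZ_k\le(2C_3)^n2^{-k}\Delta_0\qquad\text{and}\qquad \Delta_k\le e^{-\bar\eta n}\Delta_0.
$$

When $n\le k/(2\log_2(2C_3))$, the first bound is at most $2^{-k/2}\Delta_0$. Otherwise we use the second. In either case (17) holds with $\tau=\bar\eta/(2\log_2(2C_3))$.

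The polynomial bounds on $1/\tau$ follow from these formulas and $m\le4c$.

*Convergence of the iterates.* By (6),

$$
|\varphi'(r_e^*+2h)-\varphi'(r_e^*)|\le(1+K)|\varphi'(r_e^*+h)-\varphi'(r_e^*)|.
$$

Integration gives $\Phi_e(r_e^*+2h)\le(2+2K)\Phi_e(r_e^*+h)$. Hence $\ell_e(\lambda/(2+2K))\le\ell_e(\lambda)/2$. By (8), (14) and (17),

$$
\|\mathbf u_k-\mathbf u^*\|_\infty\le c\,2^{-\lfloor\tau k/\log(2+2K)\rfloor}\max_e\ell_e(\Delta_0).
$$

This is R-linear convergence. □

## 5 Application to Specific Potentials

We first consider the powers proposed in [5].

**Corollary 1.** *Let $\varphi(t)=|t|^p$ with $1<p<\infty$. Each method of Theorem 2 satisfies (17), with $\tau$ depending only on $p$, $c$, $\delta$ and, in case (a), $n_0$. In case (a), with $p$, $\delta$ and $n_0$ fixed, the error $\Delta_k$ falls below $\epsilon\Delta_0$ within*

$$
O\!\left(c^{\max\{2,\,p/(p-1)\}}\log(1/\epsilon)\right)
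$$

*iterations for $0<\epsilon\le1/2$. Each iteration costs $O(c\log c)$ operations.*

*Proof.* Only (6) needs checking. Put $E(t,h)=|h|(|t|+|h|)^{p-2}$ for $h\ne0$. The quotient $|\varphi'(t+h)-\varphi'(t)|/E(t,h)$ is positive, continuous and homogeneous of degree zero. It extends continuously to the points $(\pm1,0)$, with value $p(p-1)$. By compactness of $\{|t|+|h|=1\}$, it lies between two positive constants depending only on $p$. This comparison is standard; see, for example, [12].

It remains to compare values of $E$. Let $\vartheta=|h'/h|\in(0,1]$, the case $h'=0$ being trivial.

If $p\le2$ and $|t'|\ge|t|$, then $|t'|+|h'|\ge\vartheta(|t|+|h|)$, so $E(t',h')\le\vartheta^{p-1}E(t,h)$. Thus (6) holds with $\zeta(t)=|t|$ and $\nu=p-1$.

If $p\ge2$ and $|t'|\le|t|$, then $E(t',h')\le\vartheta E(t,h)$. Thus (6) holds with $\zeta(t)=-|t|$ and $\nu=1$. □

The potentials admitted in [5] are covered as well. Let $\varphi$ be even and $C^2$ with $\varphi''>0$. Theorem 1 applies directly. For Theorem 2, choose $R>0$ with $\varphi(R)+(m-1)\varphi(0)>\mathcal F(\mathbf u_0)$. Outside $[-R,R]$, replace $\varphi$ by its second-order Taylor polynomials at $\pm R$. This changes neither the level set $\{\mathcal F\le\mathcal F(\mathbf u_0)\}$ nor the values of $\mathcal F$ on it. The new potential satisfies Assumption 2 with any $\zeta$, with $\nu=1$, and with

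$$
K=\max_{[-R,R]}\varphi''\Big/\min_{[-R,R]}\varphi''.
$$

Using it in (5) and (7) gives linear convergence to the minimizer of the original functional, at a rate that now also depends on $R$.

Huber's function is covered by Theorem 1. It does not satisfy Assumption 2, because it is not strictly convex.

Finally, $\mathcal F$ is a sum of independent functionals, one for each connected component of $\mathcal N$. If the method is run on each component separately, then $c$ in the iteration bounds is the size of that component.

## 6 Conclusion

With the step (5) in place of the Sun–Zhang step, the convergence theorem of [5] extends to every even, strictly convex $C^1$ potential. Convergence of the function values extends to every even, convex, coercive $C^1$ potential. With the tree preconditioner, the methods listed in Theorem 2 converge linearly for every $|t|^p$, $p>1$, uniformly in the gray levels and the initial guess.

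These are worst-case results in exact arithmetic, and we have not tested the methods numerically. The power of $c$ in our bounds grows as $p\to1$, and we do not know the best exponent. Our proof of the linear rate for FR and DY uses restarts. It would also be of interest to know whether the tree can be updated less often, or replaced by a preconditioner of low stretch as in [8, 15, 16], so as to reduce the dependence on $c$.

## References

1. D. Adil, R. Kyng, R. Peng, and S. Sachdeva. Fast algorithms for $\ell_p$-regression. *J. ACM*, 71(5):34:1–34:45, 2024.
2. M. Al-Baali. Descent property and global convergence of the Fletcher–Reeves method with inexact line search. *IMA J. Numer. Anal.*, 5:121–124, 1985.
3. M. Bern, J. R. Gilbert, B. Hendrickson, N. Nguyen, and S. Toledo. Support-graph preconditioners. *SIAM J. Matrix Anal. Appl.*, 27:930–951, 2006.
4. J.-F. Cai, R. H. Chan, and C. Di Fiore. Minimization of a detail-preserving regularization functional for impulse noise removal. *J. Math. Imaging Vision*, 29:79–91, 2007.
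5. J.-F. Cai, R. H. Chan, and B. Morini. Minimization of an edge-preserving regularization functional by conjugate gradient type methods. In *Image Processing Based on Partial Differential Equations*. Springer, 2007.
6. R. H. Chan, C.-W. Ho, and M. Nikolova. Salt-and-pepper noise removal by median-type noise detectors and detail-preserving regularization. *IEEE Trans. Image Process.*, 14(10):1479–1485, 2005.
7. L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *Proc. FOCS*, 2022.
8. M. B. Cohen, R. Kyng, G. L. Miller, J. W. Pachocki, R. Peng, A. B. Rao, and S. C. Xu. Solving SDD linear systems in nearly $m\log^{1/2}n$ time. In *Proc. STOC*, 2014.
9. Y. H. Dai and Y. Yuan. A nonlinear conjugate gradient method with a strong global convergence property. *SIAM J. Optim.*, 10(1):177–182, 1999.
10. S. Das Gupta, R. M. Freund, X. A. Sun, and A. Taylor. Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. *Math. Program.*, 2025. arXiv:2301.01530.
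11. L. Diening, M. Fornasier, R. Tomasi, and M. Wank. A relaxed Kačanov iteration for the $p$-Poisson problem. *Numer. Math.*, 145:1–34, 2020.
12. C. Gan, Y. Peres, and J. Zuo. Sharp polynomial convergence rates for $\ell^p$-relaxation on graphs with boundary. arXiv:2512.05424.
13. J. C. Gilbert and J. Nocedal. Global convergence properties of conjugate gradient methods for optimization. *SIAM J. Optim.*, 2:21–42, 1992.
14. C. E. Gutiérrez and Q. Huang. Geometric properties of the sections of solutions to the Monge–Ampère equation. *Trans. Amer. Math. Soc.*, 352:4381–4396, 2000.
15. M. Henzinger, B. Jin, R. Peng, and D. P. Williamson. Cut-toggling and cycle-toggling for electrical flow and other $p$-norm flows. arXiv:2109.00653, 2021.
16. J. A. Kelner, L. Orecchia, A. Sidford, and Z. A. Zhu. A simple, combinatorial algorithm for solving SDD systems in nearly-linear time. In *Proc. STOC*, 2013.
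17. C. Labat and J. Idier. Convergence of conjugate gradient methods with a closed-form stepsize formula. *J. Optim. Theory Appl.*, 136:43–60, 2008.
18. J. Sun and J. Zhang. Global convergence of conjugate gradient methods without line search. *Ann. Oper. Res.*, 103:161–173, 2001.
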